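# Exponential Query Lower Bounds for Maximizing a Monotone Submodular Function over Nearly Maximum b-Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search with $k$ new edges per exchange approaches the ratio $1/2$ for maximizing a monotone submodular function over $b$-matchings. Fujii (2015, 2016) accelerated it by randomization, but the running time remains exponential in $k$. The same search loses only an $\mathrm O(1/k)$ fraction of an added linear term, so it can also return a $b$-matching of nearly maximum size. We show that every algorithm that keeps this second guarantee pays an exponential price.

Let $a_0=1$ and $a_{r+1}=1-\mathrm e^{-a_r}$, and fix $b,r\ge1$ and $\alpha>a_{r+1}$. To reach $1-\epsilon$ times the maximum size and $\alpha$ times the best value of a maximum $b$-matching, a randomized algorithm needs $2^{\Omega(\epsilon^{-1/r})}$ value queries. This holds on simple bipartite graphs with $\mathrm O(\epsilon^{-2})$ edges, bounded degree and treewidth at most two. On multigraphs with $m$ edges, any $\alpha>0.4686$ needs $m^{\Omega(1/\epsilon)}$ queries, which matches local search for $\alpha<1/2$. The exponent $1/r$ is optimal for all $\alpha\in(a_{r+1},a_r)$ on simple graphs of bounded degree and treewidth, and for a nonempty subinterval on all bipartite graphs. The lower bounds do not apply when only the submodular value is required.

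## 1 Introduction

Many allocation problems ask for a set of edges that meets each vertex at most $b$ times and maximizes a monotone submodular function $f$. Friend suggestion in social networks is one example [3].

The greedy algorithm [10] gives the ratio $1/3$. Local search [9, 14] gives nearly $k/(2k+1)$ by inserting up to $k$ edges at a time. Fujii [11] obtained nearly $2/5$ by a randomized search that takes $\mathrm O(b^3mn)$ expected time for fixed accuracy, on $n$ vertices and $m$ edges. He asked whether such an acceleration is possible for $k>2$. The journal version [12] handles every $k$, but its running time is exponential in $k$.

For linear objectives, the exponential dependence is unnecessary. Fujii's algorithm extends those of Pettie, Sanders [17] and Mestre [15], which give nearly $2/3$. Duan, Pettie [7] later obtained the ratio $1-\epsilon$ for weighted matchings in $\mathrm O(m\epsilon^{-1}\log\epsilon^{-1})$ time. It is natural to hope for a similar improvement in the submodular case.

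Local search achieves the submodular and linear guarantees together. On a sum $f+w$ with $w$ linear, a rescaled run of Fujii's algorithm obtains nearly $\frac25f(S^*)+\frac23w(S^*)$ for every $b$-matching $S^*$. For general $k$ the coefficients become $\frac k{2k+1}$ and $\frac k{k+1}$. We call the task of obtaining coefficients $\alpha$ and $1-\epsilon$ the *sum problem*.

Uniform weights lead to the *size problem*. It asks for $1-\epsilon$ times the maximum size and $\alpha$ times the best value of a maximum $b$-matching. Chekuri, Rohwedder, Singer, Vondrák, Zenklusen [5] studied it for matroid intersection, with applications to fairness. They obtained $\alpha=1/2-\epsilon$ using exchanges of size $\mathrm O(\epsilon^{-2})$.

Two earlier lower bounds are relevant. Nemhauser, Wolsey [16] showed that ratios above $1-1/\mathrm e$ need superpolynomially many queries. For exactly perfect matchings, [5] proved nearly logarithmic hardness under the projection games conjecture and a further complexity assumption. Neither result determines the cost of a positive slack $\epsilon$.

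We give two kinds of results, for fixed $b$. They are stated in terms of
$$a_0=1,\qquad a_{r+1}=1-\mathrm e^{-a_r},\qquad \alpha_r=\frac{a_{r-1}}{1+a_{r-1}}.$$

The first is an unconditional lower bound for both problems. If $\alpha>a_{r+1}$, then $2^{\Omega(\epsilon^{-1/r})}$ queries are needed on simple graphs of size polynomial in $1/\epsilon$. Since $a_r\to0$, no constant ratio is possible with $\mathrm{poly}(m,1/\epsilon)$ queries. With parallel edges, $\alpha>a_2$ needs $m^{\Omega(1/\epsilon)}$ queries. Thus an algorithm that retains both guarantees of local search needs $2^{\Omega(k)}$ queries on simple graphs and $m^{\Omega(k)}$ on multigraphs.

The second shows that these exponents are correct. For $\alpha<\alpha_r$, both problems can be solved on bipartite graphs with $m^{\mathrm O(\epsilon^{-1/r})}$ queries. For $\alpha<a_r$, the size problem can be solved on simple graphs of bounded degree and treewidth with $2^{\mathrm O(\epsilon^{-1/r}\log\epsilon^{-1})}m^{\mathrm O(1)}$ queries. The table lists the first thresholds, truncated to four digits.

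| Exponent | Necessary above $a_{r+1}$ | Sufficient below $\alpha_r$ (bipartite) | Sufficient below $a_r$ (size problem, bounded degree and treewidth) |
|---|---|---|---|
| $\epsilon^{-1}$ | 0.4685 | 0.5 | 0.6321 |
| $\epsilon^{-1/2}$ | 0.3740 | 0.3873 | 0.4685 |
| $\epsilon^{-1/3}$ | 0.3120 | 0.3190 | 0.3740 |
| $\epsilon^{-1/4}$ | 0.2680 | 0.2722 | 0.3120 |
| $\epsilon^{-1/5}$ | 0.2351 | 0.2378 | 0.2680 |

The lower bound nests the hiding argument of [16], in a smooth form like that of Vondrák [19]. The nesting is in the spirit of Halperin, Krauthgamer [13], and paths are also encoded by perfect matchings in [5]. The algorithms combine the recursion of Chekuri, Pál [4] with the continuous greedy algorithm [2] and its variants for a linear term [8, 18]. The extraction of an exchange from a closed walk follows [5], and Section 5 uses Baker's shifting idea [1].

## 2 Preliminaries

### 2.1 Monotone Submodular Functions

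A *submodular function* in this paper is always monotone and vanishes at $\emptyset$. We write $f_A(S)=f(A\cup S)-f(A)$. This is submodular in $S$ and nonincreasing in $A$. We use three standard facts.

(a) Submodularity is preserved by nonnegative combinations, and by composition with a concave nondecreasing function that vanishes at $0$.

(b) If every element of $A$ lies in at least $k$ of the sets $A_1,\dots,A_l$, then $\sum_i f(A_i)\ge kf(A)$ (see [14]).

(c) Order a set $S$, and let $p(e)$ be the marginal value of $e$ over its predecessors. Then $p(S)=f(S)$, and $f(S\setminus B)\ge f(S)-p(B)$ for all $B\subseteq S$.

### 2.2 b-matching Constraints

Let $G=(V,E)$ have $n$ vertices and $m\ge2$ edges, with no isolated vertex. A set $S\subseteq E$ is a *$b$-matching* if $\deg_S(v)\le b$ for all $v$. Let $\nu$ be the maximum size of a $b$-matching, and let $\mathrm{OPT}$ be the largest value of $f$ among $b$-matchings of size $\nu$.

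An algorithm knows $G$, may query $f$ on any subset of $E$, and returns a $b$-matching $S$. Let $\alpha,\epsilon\in(0,1)$. The algorithm is an *$(\alpha,\epsilon)$-approximation* for the size problem if
$$\mathbb E|S|\ge(1-\epsilon)\nu\quad\text{and}\quad\mathbb Ef(S)\ge\alpha\,\mathrm{OPT}.$$
In the sum problem it is also given weights $w:E\to\mathbb R_{\ge0}$, and must satisfy
$$\mathbb E[f(S)+w(S)]\ge\alpha f(S^*)+(1-\epsilon)w(S^*)$$
for every $b$-matching $S^*$. Hidden constants may depend on $\alpha$, $b$ and $r$.

**Lemma 2.1.** Let $\eta,\tau>0$. Run an $(\alpha,\epsilon)$-approximation for the sum problem on $\min\{f,\tau\}$ with $w(e)=\eta\tau/(\epsilon\nu)$ for all $e$. Then $\mathbb E|S|\ge(1-\epsilon-\epsilon/\eta)\nu$. If $\tau\le\mathrm{OPT}$, then also $\mathbb Ef(S)\ge(\alpha-\eta)\tau$.

*Proof.* Let $S^*$ attain $\mathrm{OPT}$, so that $w(S^*)=\eta\tau/\epsilon$. The guarantee and $\min\{f,\tau\}\le\tau$ give $\mathbb Ew(S)\ge(1-\epsilon)w(S^*)-\tau$, which is the first claim. The guarantee and $w(S)\le w(S^*)$ give the second. □

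We also check the claim made above about the randomized local search. For any $S^*$, the proof of [11, Theorem 4.1] constructs exchanges that use each edge of $S^*\setminus S$ twice and each edge of $S\setminus S^*$ at most three times. One random step gains, in expectation, at least $1/(bn)$ times their total gain.

For the objective $f+\frac53w$, this total is at least $5(U-f(S)-w(S))$, where $U=\frac25f(S^*)+\frac23w(S^*)$. Let $B$ be the best value of $f+w$ seen in $I$ steps. Summing over the steps gives $\frac53\mathbb EB\ge5I(U-\mathbb EB)/(bn)$. Hence $\mathbb EB\ge(1-\gamma)U$ when $I\ge bn/\gamma$.

## 3 The Nested Instance

Each component of our graph has $\mathrm O(1/\epsilon)$ vertices, with a small constant. A nearly maximum $b$-matching must therefore be maximum in almost every component. Inside a component, a maximum $b$-matching makes $r$ nested levels of choices, and the components together form one more level. The right choices are hidden, and each level turns a ratio $a$ into about $1-\mathrm e^{-a}$.

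Fix $r\ge1$ and $\alpha>a_{r+1}$. For $\delta\in(0,1/3)$, let
$$\Lambda=\ln\frac1\delta,\qquad\varphi(t)=\min\Big\{1,\frac{1-\mathrm e^{-t}}{1-\delta}\Big\},$$
and let $\varphi^\ell$ be the $\ell$-fold iterate of $\varphi$. As $\delta\to0$, the function $\varphi$ tends uniformly to $1-\mathrm e^{-t}$. We can therefore fix $\delta$ so that
$$\varphi(\varphi^r(1)+\delta)\le\alpha-\delta.\tag{1}$$
Put $q=\lceil2\mathrm e\Lambda/\delta\rceil$.

Let $h(x)=\mathrm e^{-x}$ on $[0,\delta]$ and $h(x)=\mathrm e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. This function is positive, decreasing and convex, with $h(x)\le\mathrm e^{-x}$ and $h(1)\le\delta$. For $x\in[0,1]$ and $y\ge0$, define
$$\Phi(x,y)=\min\Big\{1,\frac{1-h(x)\mathrm e^{-y}}{1-\delta}\Big\}.$$
Then $\Phi(1,y)=1$, and
$$\Phi(x,y)=\varphi(x+y)\quad\text{if }x\le\delta\text{ or }x+y\ge\Lambda.\tag{2}$$
In the second case of (2), both sides equal $1$.

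We first define the objective functions. Take integers $N_\ell\ge1$ and $q_\ell\ge q$ for $1\le\ell\le r+1$, with $q_{r+1}=q$. A *block* of level $0$ is a single edge, called a *marked* edge. A block $B$ of level $\ell$ is an array of disjoint blocks $B_{ij}$ of level $\ell-1$, with $N_\ell$ rows and $q_\ell$ children in each row. The instance has one top block, of level $r+1$.

The *route* of a level-$0$ block is its edge. A route of a higher block is obtained by choosing one child in each row and one route of that child. A *key* $\sigma$ selects one child in every row of every block, and thus selects a route of the top block.

For a level-$0$ block $B=\{e\}$, let $f_0^B(S)=f_\sigma^B(S)=|S\cap\{e\}|$. For a block of level $\ell$ whose selected children are $B_{i\sigma(i)}$, let
$$f_0^B=\varphi\Big(\frac1{N_\ell}\sum_{i,j}f_0^{B_{ij}}\Big),\qquad
f_\sigma^B=\Phi\Big(\frac1{N_\ell}\sum_if_\sigma^{B_{i\sigma(i)}},\ \frac1{N_\ell}\sum_i\sum_{j\ne\sigma(i)}f_\sigma^{B_{ij}}\Big).$$
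Write $f_0$ and $f_\sigma$ for the functions of the top block. They ignore unmarked edges.

**Lemma 3.1.**

(i) All these functions are submodular, with values in $[0,1]$.

(ii) The route selected by $\sigma$ has $f_\sigma=1$. Every route of a level-$\ell$ block $B$ has $f_0^B=\varphi^\ell(1)$.

(iii) For each fixed $S$ and a uniformly random key,
$$\Pr[f_\sigma(S)\ne f_0(S)]\le\pi:=\sum_{\ell=1}^{r+1}(\text{number of level-}\ell\text{ blocks})\cdot\Big(\frac{\mathrm e\Lambda}{\delta q_\ell}\Big)^{\delta N_\ell}.$$

*Proof.* We prove (i) by induction on the level. For $f_0^B$ it follows from (a). Let $X$ and $Y$ be the two arguments of $\Phi$ in $f_\sigma^B$, and put $F=h(X)$ and $H=\mathrm e^{-Y}$. By (a), $1-F$ and $1-H$ are submodular. For $e\notin S$,
$$F(S)H(S)-F(S+e)H(S+e)=\big(F(S)-F(S+e)\big)H(S)+F(S+e)\big(H(S)-H(S+e)\big).$$
All four factors on the right are nonnegative and nonincreasing in $S$. Thus $1-FH$ is submodular, and (a) handles the scaling and truncation.

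Part (ii) follows by induction from the definitions and $\Phi(1,y)=1$.

For (iii), consider a block of level $\ell$ and put $v_{ij}=f_0^{B_{ij}}(S)$. These numbers do not depend on $\sigma$. Let $Z=\sum_iv_{i\sigma(i)}$, and call the block *exposed* if
$$\sum_{i,j}v_{ij}<\Lambda N_\ell\quad\text{and}\quad Z>\delta N_\ell.$$
If no block is exposed, then (2) and induction give $f_\sigma(S)=f_0(S)$.

When the first inequality holds, $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ\le\Lambda N_\ell/q_\ell$. With $\theta=\delta q_\ell/\Lambda\ge1$, we have
$$\mathbb E\,\theta^Z\le\exp((\theta-1)\mathbb EZ)\le\mathrm e^{\delta N_\ell}.$$
By Markov's inequality, the block is exposed with probability at most $(\mathrm e/\theta)^{\delta N_\ell}$. A union bound completes the proof. □

Next we build the graph. A *switch* is a bipartite graph with sides of equal size and one terminal on each side. A matching that covers all nonterminals covers either both terminals or neither, and we call it *on* or *off* accordingly. A single edge is a switch. We combine switches in four ways.

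- **Series.** Join the right terminal of each switch to the left terminal of the next by a new unmarked edge. This edge must be used exactly when its two neighboring switches are off. So the result is on when all parts are on, is off when all are off, and has no other state.
- **Parallel.** Identify the left terminals of two switches, and also their right terminals. The result is on when exactly one part is on, is off when both are off, and has no other state.
- **Padding.** Put a switch in series between two unmarked single-edge switches. The new terminals have degree one.
- **Choice.** Given several switches, start with the first. Repeatedly compose in parallel with the next one and pad. The result is on when exactly one part is on, and off when all are off.

The switch of a level-$0$ block is its marked edge, padded. The switch of a row is the choice among the switches of its children. The switch of a block of level $1,\dots,r$ is the series of the switches of its rows.

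The graph $G$ is the disjoint union of the switches of the rows of the top block, with $b-1$ new leaves attached to every vertex. In the *multigraph variant*, the switch of a row of a level-$1$ block is simply its $q_1$ marked edges in parallel.

**Lemma 3.2.** In each component of $G$, the sets of marked edges of maximum $b$-matchings are exactly the routes of the children in the corresponding row.

*Proof.* By induction on the construction, the switch of each block has an off matching, its off matchings contain no marked edge, and the marked parts of its on matchings are exactly its routes. The same holds for a row, with the routes of its children.

Let the component have $n_0$ vertices before the leaves are attached. If a $b$-matching has $x$ of the new leaf edges and $y$ other edges, then $x\le(b-1)n_0$ and $x+2y\le bn_0$. Hence $x+y\le(2b-1)n_0/2$. Equality holds exactly when it consists of all the new leaf edges and an on matching. □

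**Lemma 3.3.** Suppose that each component has at most $n_0$ vertices before the leaves are attached, and that $\epsilon bqn_0\le\delta$. Suppose that an algorithm satisfies $\mathbb E|S|\ge(1-\epsilon)\nu$ on $f_0$, and $\mathbb Ef_\sigma(S)\ge\alpha$ on every $f_\sigma$. Then its expected number $Q$ of queries on $f_0$ is at least $\delta/\pi-1$.

*Proof.* Run the algorithm on $f_0$. Call a component *deficient* if the output $S$ is not maximum in it. Each deficient component loses at least one edge, and $\nu\le bn_0N_{r+1}$. So the expected fraction of deficient components is at most $\epsilon bn_0\le\delta/q$.

The values of the $q$ children in a row sum to at most $q$. If the component is not deficient, they sum to $\varphi^r(1)$, by Lemmas 3.1 and 3.2. Since $\varphi$ is concave and nondecreasing, (1) gives
$$\mathbb Ef_0(S)\le\varphi(\varphi^r(1)+\delta)\le\alpha-\delta.$$

Now fix the random bits and choose $\sigma$ independently. If $f_\sigma$ agrees with $f_0$ on all queries of this run and on its output, then the run on $f_\sigma$ is identical and obtains the same value. Averaged over the random bits, this fails with probability at most $(Q+1)\pi$. All values are at most $1$, so $\alpha\le\alpha-\delta+(Q+1)\pi$. □

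**Theorem 3.4.** Fix $b,r\ge1$ and $\alpha>a_{r+1}$. For all sufficiently small $\epsilon$, every $(\alpha,\epsilon)$-approximation for the size or sum problem makes $2^{\Omega(\epsilon^{-1/r})}$ queries in expectation on some input. The graph of this input is simple and bipartite, has $\mathrm O(\epsilon^{-1-1/r})$ edges, and has maximum degree at most $b+2$ and treewidth at most two.

*Proof.* Take $N_\ell=N$ and $q_\ell=q$ at all levels. The switches of blocks and rows have nonadjacent terminals of degree one. So the compositions create no parallel edges and no degree above three. The switches are series-parallel graphs, so the treewidth is at most two.

A level-$0$ switch has six vertices. A choice among $q$ switches adds $2(q-1)$ vertices, and so at most doubles their total number. We may therefore take $n_0=12q(2qN)^r$. Let $N$ be the largest integer for which $\epsilon bqn_0\le\delta$. Then $N=\Theta(\epsilon^{-1/r})$ and $m=\mathrm O(N^{r+1})$. By the choice of $q$,
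$$\pi\le(qN)^{r+1}2^{-\delta N}.$$
Every $f_\sigma$ has $\mathrm{OPT}=1$ by Lemmas 3.1 and 3.2. Thus Lemma 3.3 gives $Q\ge2^{\Omega(N)}$ for the size problem.

For the sum problem, use Lemma 2.1 with $\tau=1$ and $\eta=(\alpha-a_{r+1})/2$. The weights are the same for $f_0$ and all $f_\sigma$, and truncation at $1$ changes none of these functions. The hypotheses of Lemma 3.3 then hold with $\alpha-\eta$ and $\epsilon(1+1/\eta)$ in place of $\alpha$ and $\epsilon$. We build the instance for these parameters. □

**Theorem 3.5.** Fix $b\ge1$ and $\alpha>a_2=0.4685\ldots$. There is $c>0$ such that the following holds for all sufficiently small $\epsilon$. There are arbitrarily large bipartite multigraphs on which every $(\alpha,\epsilon)$-approximation for the size or sum problem makes at least $m^{c/\epsilon}$ queries in expectation for some objective.

*Proof.* Use the multigraph variant with $r=1$, $N_1=L$ and $q_1=N_2=D$. A level-$1$ switch has $2L$ vertices, so we may take $n_0=4qL$, independently of $D$. Put $L=\lfloor\delta/(4bq^2\epsilon)\rfloor$, and let $\epsilon$ be so small that $\delta L\ge8$.

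For all sufficiently large $D$, we have $m\le D^3$ and
$$\pi\le qD\Big(\frac{\mathrm e\Lambda}{\delta D}\Big)^{\delta L}+2^{-\delta D}\le2qD^{1-\delta L/2}.$$
Lemma 3.3 gives $Q\ge D^{\delta L/4}\ge m^{\delta L/12}$. The sum problem is handled as before. □

## 4 The Recursive Local Search

Ordinary local search finds a long exchange by enumeration. We instead find it approximately, by cutting it into $N$ segments and recursing.

Let $\mathcal F$ be a nonempty finite family of objects. Each object $P$ has an edge set, also written $P$, and a known real number $c(P)$. A *$\beta$-routine* for $\mathcal F$ is a deterministic procedure that takes a submodular function $g$ and returns $P\in\mathcal F$ with
$$g(P)+c(P)\ge\beta g(P^*)+c(P^*)\quad\text{for all }P^*\in\mathcal F.$$
Enumeration is a $1$-routine. For a union of families, we run a routine on each and keep the best answer. An object of a product $\mathcal F_1\times\dots\times\mathcal F_N$ has the union of the edge sets and the sum of the numbers.

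Suppose that each $\mathcal F_i$ has a $\beta$-routine, where $0<\beta\le1$. Fix a positive integer $T$, and put
$$\lambda_t=(1+\beta/T)^{t-T-1},\qquad\psi(\beta)=1-(1+\beta/T)^{-T}.$$
Algorithm 1 handles the product. The random set $R$ is kept as a distribution and is not sampled.

**Algorithm 1** Combine

```
1: R := ∅.
2: for t := 1, ..., T do
3:     for i := 1, ..., N do
4:         P[t,i] := output of the routine for F_i on λ_t · E[g_R(·)].
5:         add P[t,i] to R independently with probability 1/T.
6: choose t_1, ..., t_N from {1, ..., T} independently and uniformly.
7: return P := (P[t_1,1], ..., P[t_N,N]).
```

**Lemma 4.1.** For every $P^*$ in the product,
$$\mathbb E[g(P)+c(P)]\ge\psi(\beta)g(P^*)+c(P^*).$$
If each expectation in line 4 is replaced by an average over $s$ fresh samples, this holds with an additive loss of at most $2Ng(E)\sqrt{m/s}$.

*Proof.* Let $R_t$ be the random set after round $t$. Put $G_t=\mathbb Eg(R_t)$ and $c_t=\sum_ic(P[t,i])$. Step $(t,i)$ raises $\mathbb Eg(R)$ by $\frac1T\mathbb Eg_R(P[t,i])$. Throughout round $t$ we have $R\subseteq R_t$, and hence $g_R\ge g_{R_t}$. Also $\sum_ig_{R_t}(P_i^*)\ge g(P^*)-g(R_t)$. Summing the guarantees of the $N$ calls gives
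$$\lambda_tT(G_t-G_{t-1})+c_t\ge\beta\lambda_t(g(P^*)-G_t)+c(P^*).$$
Since $\lambda_{t+1}=(1+\beta/T)\lambda_t$, this is equivalent to
$$\lambda_{t+1}G_t-\lambda_tG_{t-1}+\frac{c_t}T\ge(\lambda_{t+1}-\lambda_t)g(P^*)+\frac{c(P^*)}T.$$
We sum over $t$, using $G_0=0$, $\lambda_{T+1}=1$ and $1-\lambda_1=\psi(\beta)$. The result is
$$G_T+\mathbb Ec(P)\ge\psi(\beta)g(P^*)+c(P^*).$$

It remains to show $\mathbb Eg(P)\ge G_T$. Fix an index $i$, and condition on the set $X$ contributed by the other indices. By subadditivity, including each $P[t,i]$ independently gains at most $\frac1T\sum_tg_X(P[t,i])$ in expectation. This is exactly the expected gain from one uniformly chosen $P[t,i]$. We make this replacement for each $i$ in turn.

A sampled average is again submodular, so the routines accept it. Let $\xi$ be its largest error over the $2^m$ edge sets. The maximal form of Hoeffding's inequality gives $\mathbb E\xi\le g(E)\sqrt{m/s}$. Each call loses at most $2\xi$, and the losses of the $NT$ calls are divided by $T$ in the sum above. □

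Computing the expectations exactly and trying all $T^N$ outputs gives a $\psi(\beta)$-routine for the product. It uses at most $2^{\mathrm O(NT)}$ times as many queries as the costliest given routine. Put $\beta_0=1$ and $\beta_{j+1}=\psi(\beta_j)$. For each fixed $j$, we have $\beta_j\to a_j$ as $T\to\infty$.

Now let $G$ be bipartite with sides $V_1$ and $V_2$, and let $S$ be the current $b$-matching. We form a digraph $D_S$ on $V\cup\{z\}$. Edges outside $S$ point from $V_1$ to $V_2$, and edges in $S$ point back. We add these auxiliary arcs:

- $z\to v$ for all $v\in V_2$, and $u\to z$ for all $u\in V_1$;
- $z\to u$ for $u\in V_1$ with $\deg_S(u)<b$, and $v\to z$ for $v\in V_2$ with $\deg_S(v)<b$;
- a loop at every vertex.

The edge set of a walk omits the auxiliary arcs. If $C$ is a simple directed cycle, then $S\triangle C$ is a $b$-matching. Indeed, a degree can rise only by one, and only at the end in $V$ of an arc of the second kind.

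For an integer $k$, put
$$N=\lceil(2k+3)^{1/r}\rceil,\quad K=N^r,\quad\beta=\beta_{r-1},\quad M=\beta k+k+1,\quad\mu=\frac M{k+1}\in[1,2].$$
The search increases $\Psi=f+\mu w$. Let $g=f_S$, and take the weights $p$ of fact (c). Define $c(e)=\mu w(e)$ for $e\notin S$, and $c(e)=-\mu w(e)-p(e)$ for $e\in S$. Auxiliary arcs have $c=0$, and $c$ is summed along a walk with multiplicity.

**Algorithm 2** Recursive Local Search

```
1: S := ∅.
2: repeat 2kKm times
3:     W := output of a β-routine on g for the closed walks of length K in D_S.
4:     split W into simple cycles, and choose the cycle C maximizing Ψ(S △ C).
5:     if Ψ(S △ C) > Ψ(S) then S := S △ C.
6: return the iterate with the largest value of f + w.
```

**Theorem 4.2.** Fix $r\ge1$ and $\alpha<\alpha_r$. On bipartite multigraphs, both the sum and size problems have deterministic $(\alpha,\epsilon)$-approximations that make $m^{\mathrm O(\epsilon^{-1/r})}$ queries.

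*Proof.* First, we construct the routine in line 3. The walks of length $N$ between two given vertices can be enumerated with $m^{\mathrm O(N)}$ queries. The walks of length $N^{j+1}$ between two given vertices form a union, over the choices of $N-1$ intermediate vertices, of products of families of walks of length $N^j$. We skip empty families. By Lemma 4.1 and induction, walks of length $N^{j+1}$ have a $\beta_j$-routine using $m^{\mathrm O(N)}$ queries, for fixed $j$ and $T$. Take $j=r-1$ and try every starting vertex.

Next, we bound the gain of one step. Fact (c) and $f_{S\setminus C}\ge f_S$ give
$$\Psi(S\triangle C)-\Psi(S)\ge g(C)+c(C)$$
for each simple cycle $C$. The walk $W$ splits into at most $K$ such cycles. Since $g$ is subadditive and $c$ is additive, the step gains at least $(g(W)+c(W))/K$.

Fix a $b$-matching $S^*$. Decompose the arcs of $S\triangle S^*$ into simple cycles and simple paths, where each path runs from a vertex with excess out-degree to a vertex with excess in-degree. If a path starts or ends with an edge of $S^*$, then that endpoint has $\deg_S<\deg_{S^*}\le b$.

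We cut these paths and cycles into pieces, as in [9, 11]. Consider one whose edges from $S^*$ are $o_1,\dots,o_l$, in order.

- For a path, take every nonempty set $\{o_j: i\le j<i+k,\ 1\le j\le l\}$ with $i\in\mathbb Z$, together with the adjacent edges of $S$ on the path. Each $i$ gives its own piece.
- For a cycle with $l>k$, do the same with indices modulo $l$.
- For a cycle with $l\le k$, take $k$ copies of the cycle.

Every piece is a cycle or can be closed through $z$, using at most $2k+3$ arcs in total. Loops extend it to length $K$. Each edge of $S^*\setminus S$ lies in exactly $k$ pieces, and each edge of $S\setminus S^*$ lies in at most $k+1$. There are at most $km$ pieces. By (b) and $p(S)=f(S)$,
$$\begin{aligned}
\sum_P\big(\beta g(P)+c(P)\big)&\ge\beta k\big(f(S^*)-f(S)\big)+k\mu w(S^*)-(k+1)\big(\mu w(S)+f(S)\big)\\
&=M\big(U-f(S)-w(S)\big),
\end{aligned}$$
where
$$U=\frac{\beta k}Mf(S^*)+\frac k{k+1}w(S^*).$$

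Let $B$ be the value of $f+w$ at the output, and suppose $B<U$. Since $M\ge k$, every step has a piece with $\beta g(P)+c(P)\ge(U-B)/m$. So every step raises $\Psi$ by at least $(U-B)/(mK)$. The final value of $\Psi$ is at most $2B$, which gives $2B\ge2k(U-B)$. In all cases, therefore,
$$B\ge\frac k{k+1}U.$$

The coefficient of $w(S^*)$ in this bound is at least $1-2/k$. The coefficient of $f(S^*)$ tends to $\alpha_r$ as $T,k\to\infty$. A constant $T$ and some $k=\mathrm O(1/\epsilon)$ thus solve the sum problem.

For the size problem, choose $\alpha'\in(\alpha,\alpha_r)$ and $\eta>0$ with $(\alpha'-\eta)/(1+\eta)\ge\alpha$. Apply Lemma 2.1 to an $(\alpha',\epsilon/(1+1/\eta))$-approximation, for every
$$\tau=(1+\eta)^jf(\{e\}),\qquad f(\{e\})>0,\quad 0\le j\le\log_{1+\eta}m.$$
All outputs have the required size. If $\mathrm{OPT}>0$, one of these values lies in $[\mathrm{OPT}/(1+\eta),\mathrm{OPT}]$. Return the best among the outputs and an arbitrary maximum $b$-matching. □

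**Corollary 4.3.** For every $r\ge1$, the interval $(a_{r+1},\alpha_r)$ is nonempty. For $\alpha$ in this interval, both problems on bipartite graphs need $2^{\Omega(\epsilon^{-1/r})}$ queries and can be solved with $m^{\mathrm O(\epsilon^{-1/r})}$. For every $\alpha\in(0,1/2)$, there is $r$ for which the bounds $2^{\Omega(\epsilon^{-1/(r+1)})}$ and $m^{\mathrm O(\epsilon^{-1/r})}$ hold. This $r$ satisfies $1/r\sim\alpha/2$ as $\alpha\to0$.

*Proof.* For $x>0$,
$$\frac1{1-\mathrm e^{-x}}=\frac12+\frac12\coth\frac x2>\frac12+\frac1x,$$
and the difference between the two sides tends to $0$ as $x\to0$. Hence $1/a_{r+1}>1+1/a_{r-1}=1/\alpha_r$, and $a_r\sim\alpha_r\sim2/r$. For general $\alpha$, take the largest $r$ with $\alpha<\alpha_r$. Then $\alpha\ge\alpha_{r+1}>a_{r+2}$. Apply Theorems 3.4 and 4.2. □

## 5 The Tree Partition Algorithm

We now show that the constants $a_r$ in Theorem 3.4 cannot be improved for the size problem on its class of graphs. The algorithm cuts the graph into parts of size $\mathrm O(1/\epsilon)$, solves each part recursively, and combines the parts by Algorithm 1. In this section $c=0$.

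We use a theorem of Ding, Oporowski [6]. The vertices of a graph of bounded degree and treewidth can be partitioned into bags of bounded size, indexed by the nodes of a forest, so that every edge lies in one bag or joins two adjacent bags. Discard empty bags and forest edges that carry no graph edge. The forest then has bounded degree and $\mathrm O(m)$ nodes, and each forest edge carries $\mathrm O(1)$ graph edges.

We also use a splitting fact. A bounded-degree forest with $l$ nodes can be cut into trees with at most $s$ nodes by deleting $\mathrm O(l/s)$ edges. To see this, root the trees. Repeatedly take a deepest node whose subtree has more than $s$ nodes, and delete its incident edges. Each such step disposes of more than $s$ nodes.

**Theorem 5.1.** Fix $r,d\ge1$ and $\alpha<a_r$. On simple graphs with maximum degree and treewidth at most $d$, the size problem has a randomized $(\alpha,\epsilon)$-approximation that makes $2^{\mathrm O(\epsilon^{-1/r}\log(2/\epsilon))}m^{\mathrm O(1)}$ queries. The hidden constants may depend on $d$.

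*Proof.* Delete all edges that lie in no maximum $b$-matching. This preserves $\nu$ and $\mathrm{OPT}$, and ensures $f(E)\le m\,\mathrm{OPT}$. Bounded degree gives $\nu=\Omega(m)$. Let $S^*$ attain $\mathrm{OPT}$.

First, we cut the graph. Root the forest of bags, fix a large constant $\kappa$, and choose a residue modulo $\kappa$ uniformly. Contract all forest edges except those whose lower end has depth in this residue class. The contracted forest has bounded degree, and each of its nodes represents $\mathrm O(1)$ bags.

Apply the splitting fact to the contracted forest. We obtain trees with $\mathrm O(1/\epsilon)$ bags each, such that the set $X$ of graph edges between different trees has $|X|\le\epsilon\nu/3$. Each edge belongs to $X$ for at most one residue. By (c),
$$\mathbb Ef(S^*\setminus X)\ge(1-1/\kappa)\mathrm{OPT}.$$

Let $G_i$ be the graph induced by the bags of the $i$th tree. Let $\nu_i$ be its maximum $b$-matching size, and let $x_i$ be the number of edges of $X$ that meet it. Let $\mathcal F_i$ consist of the $b$-matchings of $G_i$ with at least $\nu_i-x_i$ edges.

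We have $S^*\cap E(G_i)\in\mathcal F_i$. Otherwise we could enlarge $S^*$ by using a maximum $b$-matching in $G_i$ and dropping the edges of $X$ that meet $G_i$. Moreover, every member of $\prod_i\mathcal F_i$ is a $b$-matching of size at least
$$\sum_i\nu_i-2|X|\ge\nu-3|X|\ge(1-\epsilon)\nu.$$

Next, we construct routines for the families $\mathcal F_i$. Choose $N=\mathrm O(\epsilon^{-1/r})$, with $N\ge2$, so that each tree has at most $N^r$ bags. Let $j<r$, and consider a subtree with at most $N^{j+1}$ bags. We claim that its edge sets of any prescribed size, subject to any prescribed degree bounds, have a $\beta_j$-routine using $N^{\mathrm O(N)}$ queries whenever such sets exist.

For $j=0$, enumerate all edge sets. For $j>0$, delete $\mathrm O(N)$ forest edges to leave $\mathrm O(N)$ subtrees with at most $N^j$ bags each. Guess the set $Z$ of chosen graph edges between these subtrees, and guess the number of chosen edges inside each subtree. There are $N^{\mathrm O(N)}$ guesses. Each feasible guess gives the product of $\{Z\}$ and families of the same kind, with the degree bounds reduced by $\deg_Z$. Lemma 4.1 proves the claim. Taking a union over sizes gives a $\beta_{r-1}$-routine for each $\mathcal F_i$.

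Finally, apply the sampled form of Lemma 4.1 to $\prod_i\mathcal F_i$. It has $\mathrm O(m)$ factors, so $\mathrm O(m^5/\eta^2)$ samples per call make the additive loss at most $\eta\,\mathrm{OPT}$. The expected value of the output is at least
$$\big(\beta_r(1-1/\kappa)-\eta\big)\mathrm{OPT}.$$
This is at least $\alpha\,\mathrm{OPT}$ for suitable constants $T$, $\kappa$ and $\eta$. The number of queries is $N^{\mathrm O(N)}m^{\mathrm O(1)}$. □

For $d\ge b+2$, this class contains the graphs of Theorem 3.4. Hence the optimal power of $1/\epsilon$ in the exponent is exactly $1/r$ throughout $a_{r+1}<\alpha<a_r$.

## 6 Conclusion

We showed that the exponential cost of long exchanges is unavoidable for algorithms that keep both the submodular and the linear guarantee of local search. Lowering the ratio reduces this cost through the sequence of exponents $1/\epsilon,\ 1/\sqrt\epsilon,\ 1/\sqrt[3]\epsilon,\dots$, but never makes it polynomial in $1/\epsilon$.

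On general bipartite graphs, the exact exponent remains open for $\alpha_{r+1}\le\alpha\le a_{r+1}$. Our bounds also leave open whether the ratio $1/2-\epsilon$ for $f$ alone can be reached with nearly linearly many queries. By Theorem 3.5, an algorithm that does so on multigraphs must give up the linear guarantee.
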